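# On the number of second-order cones needed to convexify the subproblems of two-stage 0-1 mixed-integer stochastic programs with convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how many nonlinear constraints are needed to write a convexified Benders subproblem in closed form. For a scenario with $n$ first stage variables, $m$ binary second stage variables and $p$ convex quadratic constraints, the hull relaxation of the disjunctive normal form has up to $p2^m$ second-order cones. We compare it with all exact second-order cone formulations, without counting auxiliary variables or linear constraints. First, we propose an aggregated hull formulation in which the disjuncts share cones according to a superimposed code. For almost every cost vector of the binary variables, it represents the convexified recourse function exactly with at most $2^{n+1}(n+1)mp$ cones, provided that this function is Lipschitz. Its linear part remains exponential in $m$. Second, for all $m$ and $p$ we give a subproblem with $n=3p+2$, Lipschitz recourse and exceptional costs for which all $p2^m$ cones are necessary. Finally, examples with $p=1$ show that linear growth in $m$ and exponential growth in $n$ are unavoidable even for generic costs.

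**Keywords** Stochastic programming · Integer recourse · Disjunctive programming · Second-order cone representation · Superimposed codes

## 1 Introduction

Generalized Benders decomposition [13] requires convex subproblems, so binary recourse decisions have to be convexified before it can be used. Li and Grossmann [18] do this in closed form. They apply the basic steps of Balas [2] to bring each scenario to disjunctive normal form (DNF), and then use the hull formulation of Ceria and Soares [7]. With $m$ binary variables, every nonlinear constraint is copied $2^m$ times, and the resulting subproblems take most of the solution time in nearly all of their experiments. They limit this cost by omitting basic steps, which in general gives only a relaxation. It is natural to ask whether an exact subproblem needs all of these copies.

Copies are known to be avoidable under special structure. Blair [6] and Lee and Bernal Neira [17] study polyhedral disjuncts with common left-hand sides, whose constraints can sometimes be added up without loss. Vielma [20] extends this idea to convex disjuncts that are nearly homothetic or have a common tangent structure. For quadratic objectives with indicator variables, Wei et al. [21] describe the hull by linear constraints and one semidefinite constraint, and Choi et al. [8] obtain small second-order cone formulations for structured matrices. For problems of the same type, Fattahi and Gómez [10] convexify a restricted part of the feasible set and prove exactness in a probabilistic sense. For general convex quadratic disjuncts, the formulations we know of use one cone for each constraint of each disjunct; see Bernal Neira and Grossmann [5].

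Less is known about lower bounds. Fawzi and Parrilo [12] show that the cut polytope needs exponentially many small cones, but such bounds for polytopes disappear if linear constraints are not counted. Fawzi [11] proves that the $3\times3$ positive semidefinite cone has no second-order cone formulation. Averkov [1] and Saunderson [19] generalize his result by applying Ramsey's theorem to the faces of a formulation. Saunderson points out that this approach gives very weak bounds on the number of cones when a formulation does exist, and asks for stronger techniques.

In this paper, we count only the cones of an exact formulation and allow any finite number of linear constraints. We prove that the count $p2^m$ of the DNF is exactly optimal in the worst case. We also prove that this case is exceptional when the first stage dimension is fixed. If the convexified recourse function is Lipschitz, then $O(mp)$ cones suffice for almost all costs of the binary variables, with no structure required of the disjuncts. The dependence on $m$ is tight. To our knowledge, neither result was known.

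## 2 Background

In this section, we define the subproblem and collect the tools that are used later. We fix one scenario and omit its index. Let $X=[0,x^{ub}]\subset\mathbb R^n$, and let $y^{bin}$ be the binary subvector of the second stage variables $y$. The scenario set is

$$S=\{(x,y): x\in X,\ 0\le y\le y^{ub},\ y^{bin}\in\{0,1\}^m,\ A_1x+A_2y\le b,\ g_l(x,y)\le0,\ l=1,\dots,p\},\tag{1}$$

where the $g_l$ are convex quadratic functions and $n,m,p\ge1$. The second stage cost is $d^Ty$, and $a\in\mathbb R^m$ denotes the part of $d$ that multiplies $y^{bin}$. The recourse function and its convexification are

$$Q(x)=\min\{d^Ty:(x,y)\in S\},\qquad \bar Q(x)=\min\{d^Ty:(x,y)\in conv(S)\}.$$

The second problem is the Benders subproblem of [18]. The Benders cuts and the resulting lower bound depend on the scenario only through the epigraph

$$E=\{(x,\eta):x\in X,\ \eta\ge\bar Q(x)\}.$$

For a *pattern* $r\in\{0,1\}^m$, the disjunct $S_r$ is the part of $S$ where $y^{bin}=r$. Let $R$ be the set of patterns with $S_r\neq\emptyset$.

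We write second-order cones, of any dimension, in the rotated form

$$K=\{(\zeta,\gamma,\tau):\|\zeta\|^2\le\gamma\tau,\ \gamma\ge0,\ \tau\ge0\}.$$

The nonempty proper faces of $K$ are $\{0\}$ and the rays on its boundary. Hence, if a sum of points of $K$ lies on the boundary, all of these points lie on one extreme ray.

**Definition 1** A *formulation with $N$ cones* of a convex set $C$ is a set

$$W=\{w\in P: H_i(w)\in K_i,\ i=1,\dots,N\}\tag{2}$$

together with an affine map from $W$ onto $C$. Here $P$ is a polyhedron, the $H_i$ are affine maps and the $K_i$ are second-order cones. The smallest possible $N$ is denoted by $\nu(C)$.

A convex quadratic constraint takes one cone, and so does its perspective. The hull relaxation of the DNF therefore gives

$$\nu(E)\le\nu(conv(S))\le p2^m.\tag{3}$$

**Definition 2** A family $\mathcal G$ of sets of patterns *isolates* a set $T$ if for every $r\in T$ there is a $G\in\mathcal G$ with $G\cap T=\{r\}$.

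A family that isolates $T$ also isolates its subsets. Families that isolate all sets of a given size are the superimposed codes of Kautz and Singleton [16]; see also [9].

The lower bounds use Gallai's theorem [14]. We state it after rescaling the usual finite integer grid to fit in a square.

**Theorem 1 (Gallai)** *Let $F\subset\mathbb Q^2$ be finite, and let $[0,\frac12]^2$ be colored with finitely many colors. Then there are $\lambda\in\mathbb R^2$ and $\rho>0$ such that $\lambda+\rho F$ lies in the square and has a single color.*

## 3 Overview of basic ideas

Adding up the conic constraints of a group of disjuncts always gives a valid constraint. It is usually weaker, because one disjunct can violate its constraint at the expense of the others. We control this loss by moving all but a small remainder of each quadratic constraint into linear constraints. A disjunct can then gain only a little from the other members of its group. If those members are more expensive by a fixed margin, the gain does not pay for giving them weight.

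It is therefore enough to isolate the sets of disjuncts that *tie*, that is, touch the same Benders cut. For generic costs these sets are small, and a few overlapping groups isolate all of them. This construction is described in section 4.

In section 5, we prove a converse for certain subproblems whose ties persist along a two-parameter family of cuts. There, the cones of any formulation define groups that isolate the ties. If all $2^m$ disjuncts tie in this way, each needs a cone of its own.

## 4 Aggregated hull formulation

Throughout this section we make the following assumption.

**Assumption 1** $\bar Q$ is finite on $X$ and $\Lambda$-Lipschitz in the $\ell_1$ norm, for some $\Lambda$.

Sufficient conditions are given in Remark 1. For $z=(x,y)$ and $u\in\mathbb R^n$, define

$$\ell_u(z)=d^Ty-u^Tx,\qquad h_r(u)=\min_{z\in S_r}\ell_u(z),\qquad h(u)=\min_{r\in R}h_r(u).$$

Each $h_r$ is Lipschitz because $S_r$ is compact. The Benders cut with slope $u$ is $\eta\ge h(u)+u^Tx$, and its *tie set* is

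$$T(u)=\{r\in R:h_r(u)=h(u)\}.$$

The function $x\mapsto\min_{x'\in X}\{\bar Q(x')+\Lambda\|x-x'\|_1\}$ is a convex $\Lambda$-Lipschitz extension of $\bar Q$ to $\mathbb R^n$. Its subgradients lie in $U=[-\Lambda,\Lambda]^n$, so

$$\bar Q(x)=\max_{u\in U}\{h(u)+u^Tx\}\qquad\forall x\in X.\tag{4}$$

The quadratic part of $g_l$ is a sum of squares of linear functions. After shifting and scaling these functions, and multiplying $g_l$ by a positive constant, we may write

$$g_l(z)=\sum_{j=1}^Dc_{lj}(z)^2-\alpha_l(z).$$

Here $c_{lj}$ and $\alpha_l$ are affine, and $0\le c_{lj}\le1$ on $X\times[0,y^{ub}]$.

Let $P_r$ be the polytope of points in the affine hull of $S_r$ that satisfy the bounds and linear constraints in (1). Let $viol(z)=\max\{0,g_1(z),\dots,g_p(z)\}$. We first record a standard exact penalty property.

**Proposition 1** *There is a $\mu>0$ such that $\ell_u(z)\ge h_r(u)-\mu\,viol(z)$ for all $r\in R$, $z\in P_r$ and $u\in U$.*

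*Proof* Fix $r$ and a point $z^0$ in the relative interior of $S_r$. If $g_l(z^0)=0$, the convex function $g_l$ attains its maximum over $S_r$ at $z^0$, so it vanishes on $S_r$. Being a polynomial, it then vanishes on the affine hull of $S_r$, and hence on $P_r$. Choose $c>0$ with $g_l(z^0)\le-c$ for all other $l$.

For $z\in P_r$ and $t=viol(z)/(viol(z)+c)$, convexity gives $z+t(z^0-z)\in S_r$. Let $V>0$ bound $|\ell_u(z^0)-\ell_u(z)|$ over $u\in U$ and $z\in P_r$. Then

$$\ell_u(z)\ge h_r(u)-tV\ge h_r(u)-(V/c)\,viol(z).$$

Take $\mu$ to be the largest value of $V/c$ over $r\in R$. ∎

Next, we shrink the nonlinear part of each square. We use the sawtooth expansion of Yarotsky [22], which Beach et al. [3] apply to quadratic optimization and which is related to the folding of Ben-Tal and Nemirovski [4]. We keep its remainder term. For an integer $L\ge1$ and $v_0\in[0,1]$, consider the linear constraints

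$$0\le v_i\le v_{i-1},\qquad v_i\le2^{1-i}-v_{i-1},\qquad i=1,\dots,L,\tag{5}$$

and the linear function $\psi(v)=v_0-\sum_{i=1}^L2^{-i}v_i-2^{-L}v_L$.

**Proposition 2** *Every solution of (5) satisfies $0\le v_L\le2^{-L}$ and $v_0^2\le\psi(v)+v_L^2$. For every $v_0\in[0,1]$, some solution has $v_0^2=\psi(v)+v_L^2$.*

*Proof* Adding the two upper bounds in (5) gives $v_i\le2^{-i}$. Let $b_i(t)=t(2^{-i}-t)$. The function $b_{i-1}$ is symmetric about $2^{-i}$ and increasing on $[0,2^{-i}]$. Therefore

$$b_{i-1}(v_{i-1})\ge b_{i-1}(v_i)=2^{-i}v_i+b_i(v_i),$$

with equality if $v_i=\min\{v_{i-1},2^{1-i}-v_{i-1}\}$. Summing over $i$ gives

$$v_0-v_0^2\ge\sum_{i=1}^L2^{-i}v_i+2^{-L}v_L-v_L^2,$$

with equality for that choice of the $v_i$. ∎

Let $\theta=D4^{-L}$. Define $\Pi_r$ as the polytope of all $\xi=(z,v,\tau)$ such that $z\in P_r$, each $v_{lj}=(v_{lj0},\dots,v_{ljL})$ satisfies (5) with $v_{lj0}=c_{lj}(z)$, and

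$$\sum_{j=1}^D\psi(v_{lj})+\tau_l\le\alpha_l(z),\qquad0\le\tau_l\le\theta,\qquad l=1,\dots,p.$$

Write $\zeta_l=(v_{l1L},\dots,v_{lDL})$ for the vector of remainders. By Proposition 2, every $z\in S_r$ extends to a point of $\Pi_r$ with $\tau_l=\|\zeta_l\|^2$ for all $l$. Moreover, every point of $\Pi_r$ satisfies

$$\zeta_l\ge0,\qquad\|\zeta_l\|^2\le\theta,\qquad g_l(z)\le\|\zeta_l\|^2-\tau_l\le\theta.\tag{6}$$

For a family $\mathcal G$ of subsets of $R$, the aggregated hull formulation $(AH)$ is defined by (7)-(9).

$$(AH)\qquad x=\sum_{r\in R}\hat x_r,\qquad\eta\ge\sum_{r\in R}d^T\hat y_r,\qquad\sum_{r\in R}\gamma_r=1\tag{7}$$

$$\gamma_r\ge0,\qquad\hat\xi_r\in\gamma_r\Pi_r\qquad\forall r\in R\tag{8}$$

$$\sum_{r\in G}(\hat\zeta_{rl},\gamma_r,\hat\tau_{rl})\in K\qquad\forall G\in\mathcal G,\ l=1,\dots,p\tag{9}$$

Here $\hat x_r,\hat y_r,\hat\zeta_{rl},\hat\tau_{rl}$ are components of $\hat\xi_r$. Constraint (8) is linear, since it is obtained by multiplying the right-hand sides of $\Pi_r$ by $\gamma_r$. Thus $(AH)$ has $p|\mathcal G|$ cones.

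**Theorem 2** *Suppose that Assumption 1 holds and that $\mathcal G$ isolates $T(u)$ for every $u\in U$. Then, for all sufficiently large $L$, the projection of $(AH)$ onto $(x,\eta)$ is $E$. In particular, $\nu(E)\le p|\mathcal G|$.*

*Proof* If $(x,\eta)\in E$, there is a convex combination $(x,y)=\sum_r\gamma_rz_r$ with $z_r\in S_r$ and $d^Ty\le\eta$. Extend each $z_r$ to $\xi_r\in\Pi_r$ with $\tau_{rl}=\|\zeta_{rl}\|^2$, and set $\hat\xi_r=\gamma_r\xi_r$. Every summand in (9) lies in $K$, so $(AH)$ is satisfied.

For the converse, we first choose a margin. If $T\subseteq R$ is not contained in any $T(u)$ with $u\in U$, continuity and compactness give

$$\min_{u\in U}\max_{r\in T}\,(h_r(u)-h(u))>0.$$

Let $\Delta$ be the smallest of these finitely many numbers, or $1$ if there are none. Then, for every $u\in U$, the set $\{r:h_r(u)<h(u)+\Delta\}$ is contained in $T(u')$ for some $u'\in U$, so it is isolated by $\mathcal G$. Neither $\Delta$ nor $\mu$ depends on $L$. Take $L$ large enough that

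$$\mu\theta(2^{m+1}+1)\le\Delta.\tag{10}$$

Consider a solution of $(AH)$ and write $\hat\xi_r=\gamma_r\xi_r$ with $\xi_r\in\Pi_r$. Clearly $x\in X$. Fix $u\in U$, and let

$$T=\{r:h_r(u)<h(u)+\Delta\},\qquad\beta=\sum_{r\notin T}\gamma_r.$$

Let $r\in T$ with $\gamma_r>0$. Choose $G\in\mathcal G$ with $G\cap T=\{r\}$, and let $\beta'=\sum_{k\in G\setminus\{r\}}\gamma_k\le\beta$. Since all remainders are nonnegative and $\tau_{kl}\le\theta$, constraint (9) implies

$$\gamma_r^2\|\zeta_{rl}\|^2\le(\gamma_r+\beta')(\gamma_r\tau_{rl}+\theta\beta').$$

Divide by $\gamma_r+\beta'$ and use $\gamma_r^2/(\gamma_r+\beta')\ge\gamma_r-\beta'$. This gives

$$\gamma_r(\|\zeta_{rl}\|^2-\tau_{rl})\le\beta'\|\zeta_{rl}\|^2+\theta\beta'\le2\theta\beta\qquad\forall l.$$

By (6), we have $\gamma_r\,viol(z_r)\le2\theta\beta$ for $r\in T$, and $viol(z_r)\le\theta$ for $r\notin T$. Proposition 1 and (10) now yield

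$$\eta-u^Tx\ge\sum_r\gamma_r\ell_u(z_r)\ge h(u)+\Delta\beta-\mu\theta(2|T|+1)\beta\ge h(u).$$

This holds for every $u\in U$, so $\eta\ge\bar Q(x)$ by (4). ∎

It remains to bound the tie sets.

**Proposition 3** *Fix all data except the costs $a$ of the binary variables. For all $a$ outside a set of Lebesgue measure zero, every tie set $T(u)$, $u\in\mathbb R^n$, has affine dimension at most $n$.*

*Proof* We have $h_r(u)=h^0_r(u)+a^Tr$, where $h^0_r$ is Lipschitz and independent of $a$. If affinely independent patterns $r_0,\dots,r_{n+1}$ belong to $T(u)$, then

$$\big(a^T(r_i-r_0)\big)_{i=1}^{n+1}=\big(h^0_{r_0}(u)-h^0_{r_i}(u)\big)_{i=1}^{n+1}.$$

As $u$ varies, the right-hand side ranges over a Lipschitz image of $\mathbb R^n$ in $\mathbb R^{n+1}$, which has measure zero. The left-hand side is a surjective linear function of $a$. Hence $a$ lies in a set of measure zero. There are only finitely many choices of the patterns. ∎

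**Theorem 3** *Fix all data except $a$. There is a set of measure zero such that, for every $a$ outside it for which Assumption 1 holds,*

$$\nu(E)\le2^{n+1}(n+1)\,m\,p.$$

*Proof* Call $T\subseteq\{0,1\}^m$ a *flat* if it has affine dimension at most $n$ and contains every 0-1 point of its affine hull. By Proposition 3 and Theorem 2, it suffices to isolate all flats with $N=2^{n+1}(n+1)m$ sets and then intersect these sets with $R$. We use the usual random construction of superimposed codes.

An affine subspace of dimension $j$ projects injectively onto some $j$ coordinates, so a flat has at most $2^n$ points. A pair $(T,r)$ with $r\in T$ is determined by $r$ and $n$ further patterns, with repetitions allowed. There are therefore at most $2^{m(n+1)}$ such pairs.

Let $G$ contain each pattern independently with probability $2^{-n}$. Then

$$\Pr[G\cap T=\{r\}]\ge2^{-n}(1-2^{-n})^{2^n-1}\ge2^{-n}/e.$$

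Draw $N$ such sets independently. The probability that some pair is served by none of them is at most

$$2^{m(n+1)}\exp(-2m(n+1)/e).$$

This is less than $1$ because $2/e>\ln2$. ∎

*Remark 1* Assumption 1 holds if $Q$ is finite and $\Lambda$-Lipschitz on $X$. To see this, write $\bar Q(x)=\sum_k\gamma_kQ(x^k)$ with $x=\sum_k\gamma_kx^k$. To change one coordinate of $x$ by $\delta$, move that coordinate of every $x^k$ by a common fraction of its distance to the relevant bound. The average displacement is $|\delta|$, so the cost rises by at most $\Lambda|\delta|$.

The assumption also holds if $Q$ is finite on $X$ and the quadratic constraints only express a convex quadratic cost, even when $Q$ is discontinuous. In that case $\bar Q(x)$ is the minimum of a Lipschitz sum of perspectives over a polytope whose right-hand side is affine in $x$. By Hoffman's theorem [15], this polytope is a Lipschitz function of $x$ in the Hausdorff metric.

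*Remark 2* For $m\ge n$, an explicit isolating family consists of the $\binom mn2^n$ subcubes obtained by fixing $n$ binary variables, because every flat projects injectively onto some $n$ coordinates. For $n=1$, these are the $2m$ disjuncts of the conjunctive normal form. Under the hypotheses of Theorem 3, the exact subproblem then needs no more cones than the relaxation in which no basic step has been applied.

*Remark 3* The cones in (9) have dimension $D+2$, as in the usual hull formulation. By (10), $L$ grows only linearly in $m$ and logarithmically in $D\mu/\Delta$. However, (8) still contains one block of linear constraints for each disjunct.

## 5 Lower bounds on the number of cones

In this section, we show that isolation can also be necessary. For $r\in\{0,1\}^m$ and $\lambda=(\lambda_0,\lambda_1)\in[0,\frac12]^2$, define

$$\kappa_r=\sum_{j=1}^m2^{-j}r_j,\qquad\sigma_r(\lambda)=\lambda_0+\lambda_1\kappa_r\in[0,1].$$

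The numbers $\kappa_r$ are distinct. The following proof borrows from [1; 19] the idea of coloring by facial data. We color the parameters $\lambda$ instead of sets of points, so that no pattern is lost in the Ramsey step.

**Proposition 4** *Let $W$ be as in (2), and let points $w_r(\sigma)\in W$ be given for all $r\in\{0,1\}^m$ and $\sigma\in[0,1]$. Let $\mathcal T$ be a family of sets of patterns. Suppose that for every $T\in\mathcal T$ and $\lambda\in[0,\frac12]^2$ there is an affine function $f$, nonnegative on $W$, with*

$$f(w_r(\sigma))=(\sigma-\sigma_r(\lambda))^2\qquad\forall r\in T,\ \sigma\in[0,1].\tag{11}$$

*Then there is a $\lambda$ with the following property, where $w_r=w_r(\sigma_r(\lambda))$ and $G_i=\{r:H_i(w_r)\ne0\}$. For every $T\in\mathcal T$ and $r\in T$, there is an index $i$ such that $G_i\cap T=\{r\}$ and $H_i(w_r)$ lies on the boundary of $K_i$.*

*Proof* Describe $P$ by finitely many inequalities. Color each $\lambda$ by the following data of the points $w_r(\sigma_r(\lambda))$:

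1. for each $r$, the inequalities of $P$ that are tight;
2. for each $r$ and $i$, whether the image under $H_i$ is zero;
3. for each $T\in\mathcal T$ and $i$, whether the sum of these images over $T$ lies on the boundary of $K_i$.

There are finitely many colors. For $r\ne k$, let $\delta_{rk}=(-\kappa_k,1)/(\kappa_r-\kappa_k)$. By Theorem 1, there are $\lambda$ and $\rho>0$ such that $\lambda$ and all the points $\lambda+\rho\delta_{rk}$ have the same color. Note that

$$\sigma_r(\lambda+\rho\delta_{rk})=\sigma_r(\lambda)+\rho,\qquad\sigma_k(\lambda+\rho\delta_{rk})=\sigma_k(\lambda).\tag{12}$$

Fix $T\in\mathcal T$ and $r\in T$, and set

$$\bar w=\frac1{|T|}\sum_{k\in T}w_k,\qquad w'=w_r(\sigma_r(\lambda)+\rho),\qquad w_\epsilon=(1+\epsilon)\bar w-\epsilon w'.$$

By (11), $f(w_\epsilon)=-\epsilon\rho^2$. Hence $w_\epsilon\notin W$ for every $\epsilon>0$. We determine which constraints can fail for small $\epsilon$. By (12), $w'$ is the point of pattern $r$ at every parameter $\lambda+\rho\delta_{rk}$, so $w'$ and $w_r$ agree in items 1 and 2.

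An inequality of $P$ that is tight at $\bar w$ is tight at $w_r$, and hence at $w'$ and $w_\epsilon$. The other inequalities hold for small $\epsilon$. So does every conic constraint for which $H_i(\bar w)$ is interior to $K_i$.

Now suppose that $H_i(\bar w)$ is on the boundary. If $r\notin G_i$, then $H_i(w')=0$, and so $H_i(w_\epsilon)=(1+\epsilon)H_i(\bar w)\in K_i$.

If $G_i\cap T$ contains some $k\ne r$, then $H_i(\bar w)$ is a positive multiple of the nonzero vector $H_i(w_k)$. At the parameter $\lambda+\rho\delta_{rk}$, the sum in item 3 is again on the boundary, and by (12) its terms include $H_i(w')$ and $H_i(w_k)$. Hence $H_i(w')$ is a nonnegative multiple of $H_i(w_k)$. Again $H_i(w_\epsilon)\in K_i$ for small $\epsilon$.

Since some constraint must fail, there is an $i$ for which $H_i(\bar w)$ is on the boundary and $G_i\cap T=\{r\}$. For this $i$, we have $H_i(w_r)=|T|H_i(\bar w)$. ∎

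We apply Proposition 4 to subproblems of the following form, with $X=[0,1]^n$:

$$Q(x)=\min\ \ a^Tr+M\|x-\pi(r,s,t)\|_1\tag{13}$$

$$s.t.\quad s_l^2\le t_l,\quad l=1,\dots,p,\qquad s,t\in[0,1]^p,\qquad r\in\{0,1\}^m.\tag{14}$$

Here $M>0$ and $\pi(r,s,t)=(t,s,\kappa_rs,\phi(r))\in[0,1]^n$, where $\phi$ is one of

$$\phi^A(r)=(\kappa_r,\kappa_r^2),\qquad\phi^B(r)=(\kappa_r,\kappa_r^2,\kappa_r^3,\kappa_r^4),\qquad\phi^C(r)=(r,\kappa_r^2).$$

The product of $\kappa_r$ and a variable in $[0,1]$ is a weighted sum of $m$ products with binary variables. Each of these is modeled exactly by its McCormick inequalities. The norm is modeled by $n$ variables in $[0,1]$. Thus (13)-(14) has the form (1), with $m$ binary variables, $p$ quadratic constraints, and $O(mp)$ variables and linear constraints. The function $Q$ is finite and $M$-Lipschitz, so Assumption 1 holds.

For each choice of $\phi$ and each $\lambda\in[0,\frac12]^2$, there is an affine function $f_\lambda$ of $x$, with coefficients of absolute value at most $1$, such that

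$$\begin{aligned}f_\lambda(\pi(r,s,t))&=t_p-2\lambda_0s_p-2\lambda_1\kappa_rs_p+\lambda_0^2+2\lambda_0\lambda_1\kappa_r+\lambda_1^2\kappa_r^2\\&=(t_p-s_p^2)+(s_p-\sigma_r(\lambda))^2.\end{aligned}\tag{15}$$

The last square is an entry of the slack matrix of the $3\times3$ positive semidefinite cone, which is also the starting point of [11].

**Theorem 4** *For all $m,p\ge1$, subproblem (13)-(14) with $\phi=\phi^A$, $a=0$ and $M=1$ has $n=3p+2$ and*

$$\nu(E)=\nu(conv(S))=p2^m.$$

*Proof* Let $Z_p$ be the convex hull of the points $\pi(r,s,t)$ that satisfy (14). These points are exactly the zeros of $Q\ge0$. Hence $E\cap\{\eta=0\}=Z_p\times\{0\}$, and $\nu(E)\ge\nu(Z_p)$. Let $Z_0$ be the convex hull of the points $\phi^A(r)$. By (3) and induction, it suffices to prove that

$$\nu(Z_p)\ge\nu(Z_{p-1})+2^m.$$

Let $W$ be a formulation of $Z_p$ with $N$ cones. Let $W_r(\sigma)$ consist of those $w\in W$ whose image takes the values $(\sigma^2,\sigma,\kappa_r\sigma,\kappa_r,\kappa_r^2)$ in the five coordinates that appear in (15). This set is nonempty and convex. Choose $w_r(\sigma)$ in its relative interior.

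By (15), Proposition 4 applies with the single set $T=\{0,1\}^m$. We obtain $\lambda$ and indices $i(r)$ with $G_{i(r)}=\{r\}$, so these $2^m$ indices are distinct. The vector $H_{i(r)}(w_r)$ spans an extreme ray $F_r$ of $K_{i(r)}$, and $H_{i(r)}(w_k)=0$ for $k\ne r$. In particular, $H_{i(r)}(w_k)\in F_r$ for all $k$. Since $F_r$ is a face and $w_k$ is a relative interior point, $H_{i(r)}$ maps the whole set $W_k(\sigma_k(\lambda))$ into $F_r$.

For every $r$, replace the cone with index $i(r)$ by the polyhedral constraint $H_{i(r)}(w)\in F_r$. This gives a convex set $W'\subseteq W$ that uses $N-2^m$ cones and contains all the sets $W_k(\sigma_k(\lambda))$.

Map $W'$ into $Z_p$ and delete the three coordinates with index $p$. The image is a convex subset of $Z_{p-1}$. It contains every generating point of $Z_{p-1}$, because such a point with pattern $k$ extends to a generating point of $Z_p$ by setting $s_p=\sigma_k(\lambda)$ and $t_p=s_p^2$. Thus $W'$ is a formulation of $Z_{p-1}$. ∎

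The next theorem shows that both main factors in Theorem 3 are needed on sets of costs with positive measure.

**Theorem 5** *Let $p=1$ and $m\ge1$. For every $a\in[-1,1]^m$, subproblem (13)-(14) has the following properties.*

*(i) If $\phi=\phi^B$ and $M=m2^{5m+4}$, then $n=7$ and $\nu(E)\ge m$.*

*(ii) If $\phi=\phi^C$ and $M=2$, then $n=m+4$ and $\nu(E)=2^m=2^{n-4}$.*

*Proof* Let $W$ be a formulation of $E$ with $N$ cones. Let $w_r(\sigma)$ be any preimage of the point $(\pi(r,\sigma,\sigma^2),a^Tr)\in E$.

Suppose that, for a set $T$, there is an affine function $q_T$ of the $\phi$-coordinates of $x$, with slopes of absolute value at most $M-1$, such that

$$a^Tk+q_T(\phi(k))\ge0\quad\forall k\in\{0,1\}^m,\qquad\text{with equality for }k\in T.\tag{16}$$

Set $f(x,\eta)=\eta+q_T(x)+f_\lambda(x)$. Its slopes in $x$ are at most $M$ in absolute value. Therefore, whenever $\eta\ge a^Tr+M\|x-\pi\|_1$ for a point $\pi=\pi(r,s,t)$ satisfying (14), we have $f(x,\eta)\ge f(\pi,a^Tr)\ge0$ by (15) and (16). By convexity, $f\ge0$ on $E$. Composed with the map from $W$ to $E$, the function $f$ satisfies (11) for $T$.

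(i) Let $T=\{r,r'\}$ be any pair of distinct patterns. Let $\iota(\kappa)$ be the affine function that equals $a^Tr$ at $\kappa_r$ and $a^Tr'$ at $\kappa_{r'}$. Its slope is at most $m2^m$ in absolute value, and $|a^Tk-\iota(\kappa_k)|\le m2^{m+1}$ for all $k$. Take

$$q_T=m2^{5m+1}(\kappa-\kappa_r)^2(\kappa-\kappa_{r'})^2-\iota(\kappa),$$

read as an affine function of $(\kappa,\kappa^2,\kappa^3,\kappa^4)$. Distinct values $\kappa_k$ differ by at least $2^{-m}$, so (16) holds. The slopes are at most $6m2^{5m+1}+m2^m\le M-1$ in absolute value.

By Proposition 4, the sets $G_1,\dots,G_N$ isolate every pair. The $2^m$ index sets $\{i:r\in G_i\}$ are therefore distinct, which gives $N\ge m$.

(ii) Take $T=\{0,1\}^m$ and $q_T(\phi^C(k))=-a^Tk$. By Proposition 4, every singleton occurs among the $G_i$, so $N\ge2^m$. Equality follows from (3). ∎

**An illustrative example**

Consider (13)-(14) with $\phi=\phi^A$, $M=1$, $p=1$ and $m=20$. There are five first stage variables, and the only nonlinear constraint is $s^2\le t$. If the binary variables have zero cost, Theorem 4 shows that every exact formulation of the Benders subproblem has at least $2^{20}=1{,}048{,}576$ cones. For almost every perturbation of these costs, however small, Theorem 3 gives an exact formulation of the perturbed subproblem with at most $2^6\cdot6\cdot20=7{,}680$ cones.

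*Remark 4* The lower bounds concern exact formulations. When linear constraints are not counted, any positive tolerance can be met with no cones at all [4]. The bounds also do not apply to semidefinite constraints of order three or more.

## 6 Conclusion

In this paper, we have studied the number of second-order cones needed for an exact convexified Benders subproblem with convex quadratic constraints, when linear constraints are not counted. In the worst case, not one of the $p2^m$ cones of the DNF hull formulation can be saved. For almost all costs of the binary variables, and under a Lipschitz assumption, the aggregated hull formulation needs at most $2^{n+1}(n+1)mp$ cones. Linear growth in $m$ is necessary already for $n=7$, and the factor $2^n$ is necessary up to a polynomial in $n$. Both the construction and the lower bounds come from isolating the disjuncts that touch a common Benders cut.

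These results concern representability, and we make no claim about solution times. We leave open whether the Lipschitz assumption can be dropped, and whether a similar aggregation is exact for convex constraints that are not quadratic.
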